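\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Landscape of Maximal Coding Rate Reduction\\ under Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal coding rate reduction (MCR$^2$) is posed with normalized features, but its landscape is known only for a surrogate in which a penalty replaces the normalization. We analyze the constrained problem itself, for all dimensions, class sizes and coding precisions. Every critical point is either a strict saddle or has a rigid form: the classes occupy orthogonal subspaces with flat spectra, except that each may add one vector to a common tight frame. We give a necessary and sufficient condition for local optimality. It also applies to unit-norm features when every class has more samples than dimensions. For balanced classes, every critical point is a local maximizer or a strict saddle for all but finitely many precisions. For unbalanced classes this can fail, but it holds for almost every normalization. Unlike those of the surrogate, even the global maximizers need not have orthogonal classes. For $K$ balanced classes and precision $\epsilon\le1/2$, we locate the transition at dimension $K^2/(2(1+\epsilon^2)^2\log(K/\epsilon^2))$, in an asymptotically sharp sense. The known landscape theorem for the surrogate follows as a corollary, with the exact range of penalties for which it holds.
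\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The MCR$^2$ principle of Yu et al.\ \cite{yu} scores a representation by the coding rate of all features minus the average coding rate of the classes. It serves as a training loss and as the basis of networks built by unrolling gradient ascent \cite{chan}. The score can be inflated by scaling the features, so their size must be fixed. One prescribes either the Frobenius norm of each class or the norm of each feature.

Wang et al.\ \cite{wang} obtained the first landscape theorem for this objective. To avoid working on a product of spheres, they replaced the constraints by a quadratic penalty. They showed that the local maximizers of the resulting problem have orthogonal classes and that the other critical points are strict saddles. The penalty changes the problem, however. It allows entire classes to vanish, and the zero matrix is always a local maximizer. The known link to the constrained problem \cite[Proposition 1]{wang} covers only global maximizers, balanced classes, and a precision that is exponentially small in the sample size. To our knowledge, the local maximizers and saddle points of the constrained problem have not been described.

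\subsection{Our Contributions}

We extend Theorems 1 and 2 of \cite{wang} to the constrained problem and determine which of their conclusions survive.

\paragraph{Local and global optimality.} Theorem~\ref{thm:local} characterizes all local maximizers, with no restriction on the parameters. Theorem~\ref{thm:global} finds the global maximizers at every precision in the cases treated in \cite[Proposition 1]{wang}. For the other balanced problems with more dimensions than classes, it gives one condition under which all global maximizers have orthogonal classes and one under which none does. The two conditions match asymptotically. Proposition~\ref{prop:unit} transfers these results to unit-norm features.

\paragraph{The global landscape.} Theorem~\ref{thm:land} shows that, at any critical point other than a strict saddle, each class overlaps the others in at most one direction. It proves the strict saddle property for balanced classes outside finitely many precisions, and for arbitrary classes under almost every normalization. An example with eight samples shows that the first statement is false without balance. Corollary~\ref{cor:reg} recovers the landscape of the penalized problem, for all class-dependent penalties.

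\subsection{Related Work}

\paragraph{Optimization theory for MCR$^2$.} The analyses in \cite{yu,chan} concern global maximizers under added rank bounds whose sum is at most the feature dimension. Such bounds exclude the non-orthogonal maximizers found here. Those analyses also allow the smallest nonzero singular value of a class to differ from the rest. Wang, Chen, Liu and Jiang \cite{eb} recently complemented \cite{wang} with a local error bound and linear convergence, again for the penalized problem. Zhou et al.\ \cite{zhou} compute the unit-norm optimum for two balanced classes in the plane. Yaras et al.\ \cite{yaras} study the cross-entropy landscape with normalized features.

\paragraph{Frames with prescribed norms.} Consider vectors of fixed lengths that are spread out as evenly as possible. The long ones are then orthogonal to all others, and the rest form a tight frame. This is known for the log-determinant from CDMA capacity \cite{va}, and for local minimizers of frame potentials \cite{bf,cfklt,mrs}. The first step of our structure proof follows this pattern, and our function $V$ is built from the capacity formula of \cite{va}. In MCR$^2$ the lengths are also variables, and the vectors of a class interact. Lemma~\ref{lem:rot} is a form of the openness of the Schur--Horn map; see \cite{cl,tam} for closely related results and arguments.

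\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $\diag G$ for the vector of diagonal entries of $G$. The class of sample $i$ is $k(i)$. Logarithms are natural, and $\Lambda(y):=\log(1+y)-y/(1+y)$.

\section{Problem Setup}

\subsection{An Overview of MCR$^2$}

There are $K\ge2$ classes of sizes $m_k\ge1$, with $m=\sum_km_k$. The features are $Z=[Z_1,\dots,Z_K]$, where $Z_k\in\R^{d\times m_k}$. As in \cite{wang}, they are treated as free variables. Given a precision $\epsilon>0$, the MCR$^2$ problem is
\begin{equation}\label{eq:MCR}
\begin{aligned}
\max_Z\quad&\Delta R(Z):=\frac12\log\det\Big(I+\frac{d}{m\epsilon^2}ZZ^T\Big)-\sum_{k=1}^K\frac{m_k}{2m}\log\det\Big(I+\frac{d}{m_k\epsilon^2}Z_kZ_k^T\Big)\\
\text{s.t.}\quad&\|Z_k\|_F^2=m_k,\quad k\in[K].
\end{aligned}
\end{equation}

\subsection{The Rescaled Problem}

Put $\alpha=d/(m\epsilon^2)$, $p_k=m_k/m$ and $Y=\sqrt\alpha Z$. Then $2\Delta R(Z)=\Phi(Y)$, and \eqref{eq:MCR} is the case $t_k=p_kd/\epsilon^2$ of
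\begin{equation}\label{eq:P}
\max_Y\ \Phi(Y):=\log\det(I+YY^T)-\sum_kp_k\log\det(I+Y_k^TY_k/p_k)\quad\text{s.t.}\quad\|Y_k\|_F^2=t_k.
\end{equation}
We allow arbitrary $t_k>0$. The \emph{balanced problem} is \eqref{eq:MCR} with $m_1=\dots=m_K$. For it we drop class subscripts, so that $p=1/K$ and $t=d/(K\epsilon^2)$.

A feasible point is \emph{critical} if the objective has zero derivative along every smooth feasible curve through it. A critical point is a \emph{strict saddle} if the second derivative is positive along some such curve, and is \emph{second-order critical} otherwise. The \emph{strict saddle property} means that every second-order critical point is a local maximizer.

We use the scalar functions
\[
c_k(w):=p_k\log(1+w/p_k),\qquad g_k(w):=\log(1+w)-c_k(w).
\]
The vector $w(Y)\in\R^m$ lists the eigenvalues of $Y_1^TY_1,\dots,Y_K^TY_K$, each list in decreasing order. For feasible $Y$ it lies in
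\[
\cW:=\Big\{w\ge0:\ \sum_{k(i)=k}w_i=t_k\text{ for all }k\Big\}.
\]

\paragraph{Why the penalized analysis does not suffice.} The ascent directions in \cite{wang} may move energy from one class to another, which the constraints forbid. Some non-orthogonal critical points therefore become maximizers, and they have to be told apart from the saddles.

\section{Main Results}\label{sec:main}

We describe the maximizers in Section~\ref{sec:opt} and the other critical points in Section~\ref{sec:land}.

\subsection{Characterization of Local and Global Optimality}\label{sec:opt}

\begin{definition}[Normal form]\label{def:nf}
A feasible $Y$ has \emph{normal form} if there are a set $\cC\subseteq[K]$ and orthogonal matrices $O_k$ such that
\[
Y_kO_k=[\sqrt{a_k}\,U_k,\ f_k,\ 0]\quad(k\in\cC),\qquad Y_kO_k=[\sqrt{a_k}\,U_k,\ 0]\quad(k\notin\cC).
\]
Here $a_k>0$, $U_k\in\R^{d\times r_k}$ with $r_k\ge0$, and $U=[U_1,\dots,U_K]$ has orthonormal columns. The zero blocks may be empty. If $\cC\ne\emptyset$, we also require a number $x>0$ such that
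\[
\sum_{k\in\cC}f_kf_k^T=x(I-UU^T),\qquad 0<b_k:=\|f_k\|^2<x\quad(k\in\cC),
\]
and such that $a_k\ge x$ whenever $r_k\ge1$, with strict inequality if $k\in\cC$.
\end{definition}

We call the columns of $\sqrt{a_k}U_k$ \emph{private} and the vectors $f_k$ \emph{shared}. Since $\sum_l\langle f_k,f_l\rangle^2=xb_k>b_k^2$, every shared vector is non-orthogonal to another one. Hence the classes are pairwise orthogonal exactly when $\cC=\emptyset$, and we then call the normal form \emph{orthogonal}. Otherwise, put $h=d-\sum_kr_k$, so that $x=\sum_{\cC}b_k/h$, and put $\cC'=\{k\in\cC:r_k\ge1\}$. A \emph{tie} is a class $k\notin\cC$ with $a_k=x$.

Two explicit functions decide which non-orthogonal normal forms are maximizers. If $w\ge0$ has more than $d$ positive entries, let $x(w)$ be the unique positive root of $\sum_i\min\{w_i,x\}=dx$. It is continuous in $w$. With $P=\{i:w_i>x(w)\}$, set
\begin{equation}\label{eq:V}
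V(w):=\sum_{i\in P}\log(1+w_i)+(d-|P|)\log(1+x(w))-\sum_{i=1}^mc_{k(i)}(w_i).
\end{equation}
The second function has only the variables $(b_k)_{k\in\cC'}$, with $b_k=t_k$ fixed for $k\in\cC\setminus\cC'$:
\begin{equation}\label{eq:psi}
\psi(b):=h\log\Big(1+\frac1h\sum_{k\in\cC}b_k\Big)-\sum_{k\in\cC}c_k(b_k)+\sum_{k\in\cC'}r_kg_k\Big(\frac{t_k-b_k}{r_k}\Big).
\end{equation}

\begin{theorem}[\bf Local optimality]\label{thm:local}
Let $d$, $(m_k)$ and $(t_k)$ be arbitrary. A feasible $Y$ is a local maximizer of \eqref{eq:P} if and only if
\begin{enumerate}
\item[(a)] $Y$ has normal form;
\item[(b)] $a_k>\sqrt{p_k}$ whenever $r_k\ge2$;
\item[(c)] either $\cC=\emptyset$, or $w(Y)$ is a local maximizer of $V$ on $\cW$.
\end{enumerate}
When $\cC\neq\emptyset$, condition (c) can be simplified as follows.
\begin{enumerate}
\item[(i)] If there is no tie, it may be replaced by: $(b_k)_{k\in\cC'}$ is a local maximizer of $\psi$. This is vacuous if $\cC'=\emptyset$.
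\item[(ii)] For the balanced problem with $\epsilon$ outside a finite set $\cE=\cE(d,m,K)$, it may be replaced by: either all $r_k$ are zero, or all $k\in\cC$ have the same triple $(r_k,a_k,b_k)=(r,a,b)$, with $r\ge1$ and
\begin{equation}\label{eq:bal}
g'(a)+c'(b)=\frac1{1+x},\qquad g''(a)<r\,c''(b).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is outlined in Section~\ref{sec:pf} and completed in Appendix~\ref{app:local}. Every local maximizer is thus nearly discriminative: $\rank(Z_k^TZ_l)\le1$ for $k\ne l$, and $\sum_k\rank Z_k\le d+K-1$. The shared direction of class $k$ carries at most a fraction $1/\rank Z_k$ of its energy. The orthogonal local maximizers of \eqref{eq:MCR} are exactly the orthogonal configurations in which $Z_k$ has $r_k$ nonzero singular values, all equal to $\sqrt{m_k/r_k}$, and either $r_k=1$ or $r_k<\sqrt{p_k}\,d/\epsilon^2$.

For global optimality, define $\varphi_k(\rho):=\rho\,g_k(t_k/\rho)$ and $\sigma(w):=w^2/(1+w)^2$.

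\begin{theorem}[\bf Global optimality]\label{thm:global}
Consider Problem \eqref{eq:MCR}.
\begin{enumerate}
\item[(i)] Let $m\le d$. For all class sizes and all $\epsilon$, the global maximizers are the orthogonal normal forms in which each $r_k$ maximizes $\varphi_k$ over $[m_k]$.
\item[(ii)] Let the problem be balanced, with $d=Kq<m$ and $q$ an integer. For all $\epsilon$, the global maximizers are the orthogonal normal forms in which each $r_k$ maximizes $\varphi$ over $[q]$. If $\epsilon^2\le1/2$, this means $r_k=q$.
\item[(iii)] Let the problem be balanced, with $d=Kq+j<m$ for integers $q\ge1$ and $1\le j<K$. Let $\epsilon\le1/2$, and put $w_-=t/(q+1)$ and $w_+=t/q$. If
\begin{equation}\label{eq:O}
K\sigma(w_+)\le2q\,\Lambda(Kw_-),
\end{equation}
the global maximizers are the orthogonal normal forms with $j$ classes of rank $q+1$ and $K-j$ classes of rank $q$. If
\begin{equation}\label{eq:N}
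K\sigma(w_-)-1\ge2(q+1)(1+1/j)\log(1+Kw_+),
\end{equation}
no global maximizer has pairwise orthogonal classes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:global}.

\paragraph{The threshold for orthogonality.} Let $q,j\to\infty$ in (iii), so that also $K\to\infty$. Uniformly in $\epsilon\le1/2$, we have $w_\pm\sim\epsilon^{-2}$, $\sigma(w_\pm)\sim(1+\epsilon^2)^{-2}$ and $\Lambda(Kw_-)\sim\log(1+Kw_+)\sim\log(K/\epsilon^2)$. Put
\[
d_*:=\frac{K^2}{2(1+\epsilon^2)^2\log(K/\epsilon^2)}.
\]
For any fixed $\delta>0$, condition \eqref{eq:O} eventually holds if $d\ge(1+\delta)d_*$, and \eqref{eq:N} eventually holds if $d\le(1-\delta)d_*$. So $K$ dimensions make room for orthogonal classes, but in general a nearly quadratic number is needed before the objective prefers them.

\paragraph{Relation to unit-norm features.} Implementations usually maximize $\Delta R$ subject to $\|z_i\|=1$ for every column. We call this the \emph{unit-norm problem}. The next result is proved in Appendix~\ref{app:rest}.

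\begin{prop}\label{prop:unit}
Every local (global) maximizer of \eqref{eq:MCR} becomes a local (global) maximizer of the unit-norm problem after suitable orthogonal changes $Z_k\mapsto Z_kO_k$. Conversely, let $Z$ be a local maximizer of the unit-norm problem with $Z_k^TZ_k\ne I$ whenever $m_k\ge2$. Then $Z$ is a local maximizer of \eqref{eq:MCR}. The condition on $Z_k$ is automatic if $m_k>d$.
\end{prop}

\subsection{Analysis of Global Optimization Landscape}\label{sec:land}

Randomly initialized first-order methods with small steps almost surely avoid strict saddles \cite{lee}. It is therefore the second-order critical points that matter for optimization.

\begin{theorem}[\bf Optimization landscape]\label{thm:land}
\leavevmode
\begin{enumerate}
\item[(i)] For all $d$, $(m_k)$ and $(t_k)$, every second-order critical point $Y$ of \eqref{eq:P} has normal form. The form is orthogonal if $m\le d$, or if $\rank Y<d$, or if $\rank Y_k\ge m/m_k$ for all $k$.
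\item[(ii)] If the classes are balanced or $m\le d$, Problem \eqref{eq:MCR} has the strict saddle property for all but finitely many $\epsilon$.
\item[(iii)] For all $d$ and $(m_k)$, Problem \eqref{eq:P} has the strict saddle property for Lebesgue-almost every $(t_1,\dots,t_K)$.
\item[(iv)] For $d=4$ and $(m_1,m_2,m_3)=(6,1,1)$, Problem \eqref{eq:MCR} fails the strict saddle property for every $\epsilon\le1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf} and Appendix~\ref{app:land}.

\paragraph{Comparison with the penalized problem.} The constrained analysis also gives the penalized landscape; see Appendix~\ref{app:rest}.

\begin{corollary}\label{cor:reg}
Let $\lambda_1,\dots,\lambda_K>0$, and consider maximizing $\Delta R(Z)-\frac12\sum_k\lambda_k\|Z_k\|_F^2$ without constraints. A point is a local maximizer if and only if its classes are pairwise orthogonal and, for all $k$, every nonzero eigenvalue $a$ of $\alpha Z_k^TZ_k$ satisfies $g_k'(a)=\lambda_k/\alpha$ and $a>\sqrt{p_k}$. The strict saddle property holds if and only if
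\[
\lambda_k\neq\alpha\,\frac{1-\sqrt{p_k}}{1+\sqrt{p_k}}\qquad\text{for all }k.
\]
\end{corollary}

Theorems 1(i) and 2 of \cite{wang} treat a common penalty that is at most the smallest of these exceptional values. The corollary recovers them in the interior of that range and shows that its right endpoint has to be excluded.

\section{Proofs of Main Results}\label{sec:pf}

This section states the intermediate results. Their proofs are in Appendices~\ref{app:B} and~\ref{app:C}. Call $Y$ \emph{aligned} if every $Y_k^TY_k$ is diagonal. The maps $Y_k\mapsto Y_kO_k$, with $O_k$ orthogonal, preserve both the objective and the feasible set, so any given point may be assumed aligned.

\subsection{Analysis of Optimality Conditions}\label{sec:pfopt}

We begin by bounding $\Phi$ in terms of $w(Y)$. Part (ii) below is from \cite{yu,chan}, and the inequality in (iii) is the capacity bound of \cite{va}.

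\begin{lemma}\label{lem:bounds}
Let $Y$ have columns $y_i$, and let $w=w(Y)$.
\begin{enumerate}
\item[(i)] $\Phi(Y)\ge\log\det(I+YY^T)-\sum_ic_{k(i)}(\|y_i\|^2)$, with equality if $Y$ is aligned.
\item[(ii)] $\Phi(Y)\le\sum_ig_{k(i)}(w_i)$, with equality if and only if the classes are pairwise orthogonal.
\item[(iii)] If $w$ has more than $d$ positive entries, then $\Phi(Y)\le V(w)$. A normal form with $\cC\ne\emptyset$ meets this hypothesis, with $x(w)=x$ and $\Phi(Y)=V(w)$.
\end{enumerate}
\end{lemma}

The main structural step comes next. Its key point is that a class with two overlapping directions can always be improved by rotating samples across classes. Such a rotation leaves the total coding rate unchanged.

\begin{prop}\label{prop:nf}
Every second-order critical point of \eqref{eq:P} has normal form, with $a_k\ge\sqrt{p_k}$ whenever $r_k\ge2$.
\end{prop}

To show that the condition on $V$ is necessary, we realize nearby values of $V$ by nearby matrices.

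\begin{prop}\label{prop:lift}
Let $Y$ have normal form with $\cC\ne\emptyset$, and let $w^n\to w(Y)$ in $\cW$. Along a subsequence, there are feasible $Y^n\to Y$ with $\Phi(Y^n)\ge V(w^n)$.
\end{prop}

\subsection{Analysis of Optimization Landscape}\label{sec:pfland}

Given a normal form, make $\cC$ a graph by joining $k\neq l$ when $\langle f_k,f_l\rangle\ne0$. Each component has at least two vertices. For $k\in\cC'$ put
\[
\chi_k:=g_k''(a_k)/r_k-c_k''(b_k).
\]
Then $\nabla^2\psi(b)$ has entries $\chi_k\delta_{kl}-1/(h(1+x)^2)$.

\begin{prop}\label{prop:curv}
At a second-order critical point with $\cC\ne\emptyset$, the following hold.
\begin{enumerate}
\item[(i)] $g_k'(a_k)+c_k'(b_k)=1/(1+x)$ for all $k\in\cC'$. Equivalently, $\nabla\psi(b)=0$.
\item[(ii)] $\chi_k+\chi_l\le0$ for distinct $k,l\in\cC'$ in the same component.
\item[(iii)] If $\cC$ is connected, then $\nabla^2\psi(b)\preceq0$.
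\end{enumerate}
\end{prop}

For balanced classes, these conditions force all overlapping classes to have the same spectrum.

\begin{prop}\label{prop:bal}
For the balanced problem there is a finite set $\cE$ such that the following hold when $\epsilon\notin\cE$.
\begin{enumerate}
\item[(i)] Every second-order critical point with $\cC\ne\emptyset$ satisfies one of the two alternatives in Theorem~\ref{thm:local}(ii).
\item[(ii)] A normal form satisfying one of these alternatives has no tie.
\end{enumerate}
\end{prop}

For general classes we use Sard's theorem instead.

\begin{prop}\label{prop:gen}
For almost every $(t_k)$, every second-order critical point of \eqref{eq:P} with $\cC\neq\emptyset$ has no tie, has $\cC$ connected, and has $\nabla^2\psi(b)$ nonsingular.
\end{prop}

Appendix~\ref{app:D} assembles the theorems from these results.

\section{Examples}

We report no training experiments. The table evaluates Theorem~\ref{thm:global}(iii) for balanced classes with $m>d$ and $\epsilon=1/2$. Its first two rows use parameters from the ten-class experiments of \cite{wang}.

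\begin{center}
\begin{tabular}{rrll}
\toprule
$K$&$d$&Condition&Global maximizers\\
\midrule
10&32&\eqref{eq:O}: $6.6\le15.2$&all orthogonal\\
10&128&\eqref{eq:O}: $6.6\le65.4$&all orthogonal\\
100&128&\eqref{eq:N}: $50.7\ge25.9$&none orthogonal\\
1000&2048&\eqref{eq:N}: $534.8\ge50.9$&none orthogonal\\
\bottomrule
\end{tabular}
\end{center}

The third row can be checked directly. There $t=5.12$, and the best orthogonal configuration has $\Phi=28\varphi(2)+72\varphi(1)\approx193.94$. Now give each class one private vector of squared norm $4$. Give it also one vector of squared norm $1.12$ from an equal-norm tight frame for the remaining $28$ dimensions. This yields $\Phi=128\log5-\log401-\log113\approx195.29$.

\section{Conclusion}

Under norm constraints, the maximizers of MCR$^2$ consist of orthogonal subspaces together with at most one shared direction per class. The shared directions do occur, even at global optima, when the classes are numerous. The strict saddle property survives for balanced classes outside finitely many precisions, and for generic normalizations. We have not determined the optimal ranks in the non-orthogonal regime or for unbalanced classes with $m>d$. Convergence rates and the saddle points of the unit-norm problem also remain open.

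\begin{thebibliography}{99}
\small
\bibitem{bf} J.~Benedetto and M.~Fickus. Finite normalized tight frames. \emph{Adv. Comput. Math.}, 18, 2003.
\bibitem{cfklt} P.~Casazza, M.~Fickus, J.~Kova\v{c}evi\'c, M.~Leon and J.~Tremain. A physical interpretation of tight frames. In \emph{Harmonic Analysis and Applications}, Birkh\"auser, 2006.
\bibitem{chan} K.~H.~R. Chan, Y.~Yu, C.~You, H.~Qi, J.~Wright and Y.~Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. \emph{JMLR}, 23(114), 2022.
\bibitem{cl} H.~Chen and Y.~Li. On the continuity of Schur--Horn mapping. arXiv:2407.00701, 2024.
\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem{mrs} P.~Massey, N.~Rios and D.~Stojanoff. Frame completions with prescribed norms: local minimizers and applications. \emph{Adv. Comput. Math.}, 44, 2018.
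\bibitem{tam} T.-Y. Tam. Path lifting for the Schur--Horn map. arXiv:2612.03004, 2026.
\bibitem{va} P.~Viswanath and V.~Anantharam. Optimal sequences and sum capacity of synchronous CDMA systems. \emph{IEEE Trans. Inform. Theory}, 45(6), 1999.
\bibitem{eb} P.~Wang, P.~Chen, H.~Liu and R.~Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.
\bibitem{wang} P.~Wang, H.~Liu, D.~Pai, Y.~Yu, Z.~Zhu, Q.~Qu and Y.~Ma. A global geometric analysis of maximal coding rate reduction. \emph{ICML}, 2024. arXiv:2406.01909.
\bibitem{yaras} C.~Yaras, P.~Wang, Z.~Zhu, L.~Balzano and Q.~Qu. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. \emph{NeurIPS}, 2022.
\bibitem{yu} Y.~Yu, K.~H.~R. Chan, C.~You, C.~Song and Y.~Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. \emph{NeurIPS}, 2020.
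\bibitem{zhou} M.~Zhou, G.~Bi, V.~Lanfranchi and P.~Yang. On the limits of maximal coding rate reduction for out-of-distribution generalisation. arXiv:2609.21001, 2026.
\end{thebibliography}

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}

\subsection{Optimality Conditions}

Let $Y$ be an aligned critical point, with $w_i=\|y_i\|^2$. Put $X=I+YY^T$ and $B_k=I+Y_k^TY_k/p_k$. There are multipliers $\mu_k$ such that $L=\Phi-\sum_k\mu_k\|Y_k\|_F^2$ has zero gradient at $Y$. Since $B_k$ is diagonal, this reads
\begin{equation}\label{eq:first}
X^{-1}y_i=\nu_iy_i,\qquad\nu_i:=\mu_{k(i)}+c_{k(i)}'(w_i),\qquad i\in[m].
\end{equation}
Let $D$ have columns $d_i$. Expanding the log-determinants gives $L(Y+sD)=L(Y)+s^2Q(D)+O(s^3)$, where
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(D)={}&\sum_id_i^T(X^{-1}-\nu_iI)d_i-\frac12\big\|X^{-1/2}(YD^T+DY^T)X^{-1/2}\big\|_F^2\\
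&+\sum_k\frac1{2p_k}\big\|B_k^{-1/2}(Y_k^TD_k+D_k^TY_k)B_k^{-1/2}\big\|_F^2.
\end{aligned}
\end{equation}
Along a feasible curve with velocity $D$, the second derivative of $\Phi$ is $2Q(D)$. Hence $Y$ is second-order critical if and only if $Q(D)\le0$ for every \emph{tangent} $D$, that is, whenever $\langle Y_k,D_k\rangle=0$ for all $k$.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:g}
Fix a class and drop its subscript. Then $g'(0)=0$ and $g'>0$ on $(0,\infty)$. Also $g''>0$ on $[0,\sqrt p)$ and $g''<0$ on $(\sqrt p,\infty)$. Moreover:
\begin{enumerate}
\item[(i)] If $u,v>0$, $g'(u)=g'(v)$ and $g''(u)+g''(v)\le0$, then $u=v\ge\sqrt p$.
\item[(ii)] $g(\sqrt p+s)+g(\sqrt p-s)>2g(\sqrt p)$ for $0<s<\sqrt p$.
\item[(iii)] If $0<b<x<a$ and $g'(a)+c'(b)=1/(1+x)$, then $a>\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
g'(w)=\frac1{1+w}-\frac p{p+w}=\frac{1-p}{w+p/w+1+p}.
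\]
This gives the signs and the symmetry $g'(w)=g'(p/w)$. In (i), suppose that $u>v$. Then $uv=p$, and differentiating the symmetry gives $g''(v)=-(u/v)g''(u)$. So $g''(u)+g''(v)=(1-u/v)g''(u)>0$, a contradiction. Thus $u=v$ and $g''(u)\le0$. For (ii), the inequality $p/(\sqrt p-s)>\sqrt p+s$ gives $g'(\sqrt p-s)<g'(\sqrt p+s)$, and we integrate. In (iii), $c'(b)>c'(x)$ gives $g'(a)<g'(x)$, which is impossible if $x<a\le\sqrt p$.
\end{proof}

The \emph{blocks} of a symmetric matrix are its principal submatrices on the connected components of the graph of its nonzero off-diagonal entries.

\begin{lemma}\label{lem:rot}
Let $G$ be symmetric, with blocks $G_0,\dots,G_J$.
\begin{enumerate}
\item[(i)] Let $J=0$. For $(G',\beta)$ near $(G,\diag G)$, with $G'$ symmetric and $\tr G'=\sum_i\beta_i$, there is an orthogonal $O$ with $\diag(O^TG'O)=\beta$. It can be chosen smooth in $(G',\beta)$ and equal to $I$ at $(G,\diag G)$.
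\item[(ii)] Let $G^n\to G$ be symmetric and $\beta^n\to\diag G$, with $\tr G^n=\sum_i\beta_i^n$. Let $\delta_j^n$ be the sum of $G^n_{ii}-\beta^n_i$ over the indices of $G_j$. For each $j\ge1$, assume that $\lambda_{\max}(G_j)>\lambda_{\min}(G_0)$ if some $\delta_j^n$ is positive, and that $\lambda_{\min}(G_j)<\lambda_{\max}(G_0)$ if some $\delta_j^n$ is negative. Then there are orthogonal $O_n\to I$ with $\diag(O_n^TG^nO_n)=\beta^n$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The derivative of $O\mapsto\diag(O^TGO)$ at $I$ along $e_ie_l^T-e_le_i^T$ is $2G_{il}(e_l-e_i)$. By connectedness, these vectors span the hyperplane of vectors with sum zero. The implicit function theorem applies.

(ii) Fix $j\ge1$. Let $u$ and $v$ be unit eigenvectors of $G_j$ and $G_0$, extended by zeros, with eigenvalues $\lambda_u$ and $\lambda_v$. Conjugate $G^n$ by the rotation through an angle $\vartheta$ in the plane of $u$ and $v$. The trace on the indices of $G_j$ changes by
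\[
(v^TG^nv-u^TG^nu)\sin^2\vartheta+u^TG^nv\,\sin2\vartheta.
\]
The trace on the indices of $G_0$ changes by the opposite amount, and the other block traces are unchanged. The displayed function vanishes at $0$ and converges uniformly to $(\lambda_v-\lambda_u)\sin^2\vartheta$. If $\delta_j^n\ne0$, the hypothesis lets us choose $u,v$ so that $\lambda_v-\lambda_u$ has the sign of $-\delta_j^n$. Since $\delta^n_j\to0$, the intermediate value theorem gives angles $\vartheta_n\to0$ at which the change is $-\delta_j^n$.

Do this for $j=1,\dots,J$. The resulting matrices still tend to $G$, and all their block traces are correct. Now apply (i) to each block.
\end{proof}

\section{Proofs in Section~\ref{sec:pfopt}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:bounds}}

Part (i) is Hadamard's inequality for each $I+Y_k^TY_k/p_k$. For the other parts, align $Y$ so that $\|y_i\|^2=w_i$. Part (ii) is then Hadamard's inequality for $I+Y^TY$, with its equality case.

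For (iii), let $x=x(w)$. Define $\gamma(s)=s/(1+x)$ for $s\le x$, and $\gamma(s)=\log(1+s)-\Lambda(x)$ for $s\ge x$. This function is concave, $\gamma(0)=0$, and $\log(1+s)\le\Lambda(x)+\gamma(s)$. Applying Jensen's inequality to each diagonal entry gives
\[
\log\det(I+YY^T)\le d\Lambda(x)+\tr\gamma(Y^TY)\le d\Lambda(x)+\sum_i\gamma(w_i).
\]
Since $\sum_{i\notin P}w_i=(d-|P|)x$, the right side equals the first two terms of \eqref{eq:V}.

At a normal form with $\cC\neq\emptyset$ we have $|\cC|>\sum_\cC b_k/x=h$. So $w$ has $\sum_kr_k+|\cC|>d$ positive entries, and $\sum_i\min\{w_i,x\}=dx$. The eigenvalues of $YY^T$ are the $a_k$, with multiplicities $r_k$, and $x$, with multiplicity $h$. This gives equality.\qed

\subsection{Proof of Proposition~\ref{prop:nf}}

Let $Y$ be aligned and second-order critical, and put $S=YY^T$. By \eqref{eq:first}, each nonzero column is an eigenvector of $S$, necessarily with a positive eigenvalue. Let $E$ be the eigenspace of an eigenvalue $x>0$, with orthogonal projector $\Pi_E$. Let $F$ collect the nonzero columns lying in $E$. Then $FF^T=x\Pi_E$, and these columns have $\nu_i=1/(1+x)$. If $F$ has exactly $\dim E$ columns, they are orthogonal with squared norm $x$. Otherwise we call $E$ \emph{crowded}. If no eigenspace is crowded, set $\cC=\emptyset$ and go to Step 4.

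\paragraph{Step 1: Only the lowest eigenspace can be crowded.} If $E$ is crowded, there is $\xi\ne0$, supported on the columns of $F$, with $Y\xi=0$. Suppose that $S$ has a unit eigenvector $u$ with eigenvalue $x'<x$. Take $D=u\xi^T$. Directions of this shape are used in \cite{wang} with $u\in E$; here $u\perp E$, which makes $D$ tangent. Since $YD^T=0$, \eqref{eq:Q} gives
\[
Q(D)\ge\|\xi\|^2\Big(\frac1{1+x'}-\frac1{1+x}\Big)>0,
\]
a contradiction. So $x=\lambda_{\min}(S)>0$. From now on $E$ is this eigenspace. Write $F=[F_1,\dots,F_K]$ by class and $G=F^TF$, with submatrices $G_{kl}=F_k^TF_l$.

\paragraph{Step 2: If $G_{kl}\ne0$ for some $l\ne k$, then $F_k$ has one column.} For skew-symmetric $\Omega$, let $D$ equal $F\Omega$ on the columns of $F$ and zero elsewhere. The first term of \eqref{eq:Q} vanishes because the columns of $D$ lie in $E$. The second vanishes because $YD^T+DY^T=F(\Omega^T+\Omega)F^T=0$.

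Put $H_j(\Omega)=(G\Omega-\Omega G)_{jj}$ for $j\in[K]$. It is a principal submatrix of $Y_j^TD_j+D_j^TY_j$, and $\tr H_j(\Omega)=2\langle Y_j,D_j\rangle$. Second-order criticality therefore gives
\[
\tr H_j(\Omega)=0\ \text{for all }j\quad\Longrightarrow\quad H_j(\Omega)=0\ \text{for all }j.
\]
Thus, for any symmetric $M$ of the size of $G_{kk}$, the linear functional $\Omega\mapsto\langle M,H_k(\Omega)\rangle$ equals $\sum_j\delta_j\tr H_j(\Omega)$ for some numbers $\delta_j$. Let $N$ be block diagonal, with $N_{kk}=M-\delta_kI$ and $N_{jj}=-\delta_jI$ for $j\ne k$. Then $\tr((NG-GN)\Omega)=0$ for all skew $\Omega$. As $NG-GN$ is itself skew, it is zero. Its $(k,l)$ submatrix gives
\[
MG_{kl}=(\delta_k-\delta_l)G_{kl}.
\]
A nonzero column of $G_{kl}$ is therefore an eigenvector of every symmetric $M$. This is possible only if $G_{kk}$ is $1\times1$.

\paragraph{Step 3: The shared frame.} Let $\cC$ consist of the classes $k$ with $G_{kl}\neq0$ for some $l\ne k$. It is nonempty because $E$ is crowded. For $k\in\cC$, let $f_k$ be the single column of $F_k$. Every other nonzero column of $Y$ is orthogonal to all remaining columns; call it private. The squared norm of a private column is its eigenvalue, hence at least $x$. It exceeds $x$ if the class is in $\cC$, since that class has no second column in $E$.

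The private columns span all eigenspaces other than $E$. So if $U$ collects the normalized private columns, then $\sum_\cC f_kf_k^T=x(I-UU^T)$. Finally, $xb_k=\sum_l\langle f_k,f_l\rangle^2>b_k^2$, so $b_k<x$.

\paragraph{Step 4: Flat private spectra.} Take two private columns of class $k$, with squared norms $u$ and $v$. Rescale them to squared norms $u+s$ and $v-s$. This is a feasible curve along which $\Phi$ is $g_k(u+s)+g_k(v-s)$ plus a constant. Lemma~\ref{lem:g}(i) gives $u=v\ge\sqrt{p_k}$.\qed

\subsection{Proof of Proposition~\ref{prop:lift}}

Take $O_k=I$ in Definition~\ref{def:nf}, so that $\|y_i\|^2=w_i(Y)$. We have $x_n:=x(w^n)\to x$. Pass to a subsequence on which $P=\{i:w_i^n>x_n\}$ is constant. Then $P$ indexes only private columns, and it includes all those of squared norm greater than $x$. Rescale each column $i\in P$ to squared norm $w_i^n$.

Let $F$ collect all the other columns, including the zero ones. Then $FF^T=x\Pi$, where $\Pi$ projects onto the orthogonal complement of the columns in $P$. Put $G=F^TF$ and $G^n=(x_n/x)G$. Then $\tr G^n=(d-|P|)x_n=\sum_{i\notin P}w_i^n$. Since $G^2=xG$, the blocks of $G$ are of three kinds.
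\begin{itemize}
\item A component of $\cC$. Its diagonal entries lie in $(0,x)$, so both $0$ and $x$ are eigenvalues.
\item A private column $i\notin P$. The block is $(x)$, and $G^n_{ii}=x_n\ge w_i^n$.
\item A zero column $i$. The block is $(0)$, and $G^n_{ii}=0\le w_i^n$.
\end{itemize}
Lemma~\ref{lem:rot}(ii) therefore applies, with $G_0$ of the first kind and $\beta^n=(w_i^n)_{i\notin P}$. Replace $F$ by $\sqrt{x_n/x}\,FO_n$. The resulting $Y^n$ tends to $Y$ and has squared column norms $w^n$, so it is feasible. The eigenvalues of $Y^n(Y^n)^T$ are $w_i^n$ for $i\in P$, and $x_n$ with multiplicity $d-|P|$. Lemma~\ref{lem:bounds}(i) gives $\Phi(Y^n)\ge V(w^n)$.\qed

\section{Proofs in Section~\ref{sec:pfland}}\label{app:C}

\subsection{Proof of Proposition~\ref{prop:curv}}

Let $\cA$ be a component of $\cC$, and let $F=[f_k]_{k\in\cA}$ have rank $h_\cA$. Then $FF^T/x$ is a projector, so $\sum_\cA b_k=h_\cA x$. For $b'$ near $(b_k)_{k\in\cA}$, put $x'=\sum_\cA b_k'/h_\cA$. Lemma~\ref{lem:rot}(i) gives a smooth orthogonal $O(b')$ such that $\sqrt{x'/x}\,FO(b')$ has squared column norms $b'$. Substitute this matrix for $F$, and rescale the private columns of each $k\in\cA\cap\cC'$ to squared norm $a_k'$. The new point is aligned, and its objective value is a constant plus
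\begin{equation}\label{eq:family}
h_\cA\log(1+x')-\sum_{k\in\cA}c_k(b_k')+\sum_{k\in\cA\cap\cC'}r_kg_k(a_k').
\end{equation}
The point is feasible if $a_k'=(t_k-b_k')/r_k$ for $k\in\cA\cap\cC'$ and $b_k'=b_k$ for $k\in\cA\setminus\cC'$. With these choices, \eqref{eq:family} must have zero gradient and negative semidefinite Hessian at $b'=b$. The gradient gives (i), and the Hessian along $e_k-e_l$ gives (ii). If $\cA=\cC$, then \eqref{eq:family} is $\psi$, which gives (iii).\qed

\subsection{Proof of Proposition~\ref{prop:bal}}

\paragraph{Step 1: A rigidity inequality.} Consider two classes in $\cC'$, labeled $1$ and $2$, that satisfy the equation in Proposition~\ref{prop:curv}(i). We claim that
\begin{equation}\label{eq:rigid}
b_1<b_2\quad\Longrightarrow\quad\chi_1+\chi_2>0.
\end{equation}
By Lemma~\ref{lem:g}(iii), $a_1,a_2>\sqrt p$. Since
\[
\delta:=c'(b_1)-c'(b_2)=g'(a_2)-g'(a_1)>0,
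\]
we get $a_1>a_2$. The two classes have the same norm, so $r_1a_1-r_2a_2=b_2-b_1<a_2$. Hence $r_1a_2<r_1a_1<(r_2+1)a_2$, and $r_1\le r_2$ by integrality. It follows that
\[
M:=\frac{r_1(a_1-a_2)}{b_2-b_1}\ge1.
\]
Put
\[
A=\frac{1+a_1}{1+a_2},\qquad\tilde A=\frac{p+a_1}{p+a_2},\qquad B=\frac{p+b_2}{p+b_1},
\]
so that $\tilde A>A>1$ and $B>1$. Put also $u=1/((1+a_1)(1+a_2))$ and $v=p/((p+a_1)(p+a_2))$, so that $u-v=\delta/(a_1-a_2)$. Direct computation gives
\begin{align*}
-c''(b_1)-c''(b_2)&=\frac{\delta}{b_2-b_1}(B+B^{-1}),\\
-g''(a_1)-g''(a_2)&=u(A+A^{-1})-v(\tilde A+\tilde A^{-1})\le\frac{\delta}{a_1-a_2}(A+A^{-1}).
\end{align*}
As $g''(a_2)<0$ and $r_2\ge r_1$, we obtain
\[
\chi_1+\chi_2\ge\frac{\delta}{b_2-b_1}\Big(B+B^{-1}-\frac{A+A^{-1}}M\Big).
\]
If $A<B$, the bracket is positive. If $A\ge B$, then $A^{-1}\le MB^{-1}$, and
\[
A-1=\frac{a_1-a_2}{1+a_2}<\frac{M(b_2-b_1)}{p+b_1}=M(B-1)
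\]
gives $A<MB$. The bracket is again positive, which proves \eqref{eq:rigid}.

\paragraph{Step 2: Overlapping classes have the same spectrum.} Take a second-order critical point with $\cC\neq\emptyset$. If some $k\in\cC$ has $r_k=0$, then $t=b_k<x$. No class can then contain a private column, so all $r_l$ vanish.

Otherwise $\cC'=\cC$. By Proposition~\ref{prop:curv}(i) and Lemma~\ref{lem:g}(iii), $b_k$ determines $a_k$, and hence $r_k=(t-b_k)/a_k$. By Proposition~\ref{prop:curv}(ii) and \eqref{eq:rigid}, the triples $(r_k,a_k,b_k)$ agree within each component. Components have at least two vertices, so every $\chi_k\le0$. A second use of \eqref{eq:rigid} shows that the triples agree throughout $\cC$. We have obtained \eqref{eq:bal}, except that its inequality may be an equality.

\paragraph{Step 3: The exceptional set.} Consider any normal form with a common triple $(r,a,b)$ on $\cC$, with $r\ge1$, that satisfies the equation in \eqref{eq:bal}. Then $b=\theta x$ with $\theta=h/|\cC|<1$, and
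\[
t=ra+\theta x,\qquad g'(a)=\mu(x):=\frac{(\theta-p)x}{(1+x)(p+\theta x)}.
\]
There are finitely many pairs $(r,\theta)$; fix one. We must have $\theta>p$. Then $0<\mu(x)<g'(x)\le g'(\sqrt p)$ for all $x>0$. So the root $\bar a(x)>\sqrt p$ of $g'=\mu(x)$ is analytic and semialgebraic on $(0,\infty)$. By Lemma~\ref{lem:g}(iii), $a=\bar a(x)$. Thus $x$ determines $t$ and hence $\epsilon$. It remains to show that equality in \eqref{eq:bal}, or a tie, is possible for only finitely many $x$.

The function $g''(\bar a(x))-rc''(\theta x)$ is analytic and semialgebraic. It tends to $r/p$ as $x\to0$, because $\bar a(x)\to\infty$. Its zero set is therefore discrete and semialgebraic, hence finite.

A tie means that $t=r'x$ for some $r'\in[m]$. Then $a=\beta x$ with $\beta=(r'-\theta)/r>1$, and $x$ is a zero of the rational function $g'(\beta x)-\mu(x)$. This function has derivative $\beta(1/p-1)-(\theta/p-1)>0$ at $0$, so it has finitely many zeros.

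Let $\cE$ collect the resulting values of $\epsilon$. When all $r_k$ vanish we have $\cC=[K]$, so there is no tie in that case either.\qed

\subsection{Proof of Proposition~\ref{prop:gen}}

There are finitely many choices of $\cC$ and $(r_k)$; fix one. Use the coordinates $u=((b_k)_{k\in\cC},(t_k)_{k\notin\cC})\in(0,\infty)^K$. Put $x=\sum_\cC b_k/h$ and $\mu_k(u)=1/(1+x)-c_k'(b_k)$. Restrict to the open set where $0<\mu_k(u)<g_k'(\sqrt{p_k})$ for all $k\in\cC'$. On it, the root $\bar a_k(u)>\sqrt{p_k}$ of $g_k'=\mu_k(u)$ is smooth. Define a smooth map $T$ into $\R^K$ by
\[
T_k=r_k\bar a_k+b_k\quad(k\in\cC'),\qquad T_k=b_k\quad(k\in\cC\setminus\cC'),\qquad T_k=t_k\quad(k\notin\cC).
\]
By Proposition~\ref{prop:curv}(i) and Lemma~\ref{lem:g}(iii), each second-order critical point of the chosen type gives a point $u$ of this open set with $T(u)=(t_k)$.

A tie puts $u$ on a hyperplane $t_k=r_kx$. A component $\cA\ne\cC$ puts $u$ on one of the finitely many hyperplanes $\sum_\cA b_k=h_\cA x$. The images of these hyperplanes under $T$ are null sets.

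Suppose next that $\nabla^2\psi(b)\beta=0$ with $\beta\ne0$, and extend $\beta$ by zeros outside $\cC'$. Since $\partial_k\psi=\mu_k-g_k'((t_k-b_k)/r_k)$, we have $\partial_\beta\mu_k=-g_k''(a_k)\beta_k/r_k$ for $k\in\cC'$. Therefore $\partial_\beta\bar a_k=-\beta_k/r_k$, and $\partial_\beta T=0$. So $(t_k)$ is a critical value of $T$. These values form a null set by Sard's theorem.\qed

\section{Proofs in Section~\ref{sec:main}}\label{app:D}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $Y$ be a local maximizer. Proposition~\ref{prop:nf} gives (a), and also (b) with a weak inequality. Equality is excluded by rescaling two private columns and using Lemma~\ref{lem:g}(ii). If (c) failed, there would be $w^n\to w(Y)$ in $\cW$ with $V(w^n)>V(w(Y))=\Phi(Y)$. Proposition~\ref{prop:lift} would then contradict local maximality.

Conversely, assume (a)--(c). If $\cC\ne\emptyset$, continuity of $w(\cdot)$ and Lemma~\ref{lem:bounds}(iii) give, for feasible $Y'$ near $Y$,
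\[
\Phi(Y')\le V(w(Y'))\le V(w(Y))=\Phi(Y).
\]

We treat the case $\cC=\emptyset$ together with (i), assuming (a) and (b). If $\cC=\emptyset$, put $H(w)=\sum_ig_{k(i)}(w_i)$ and $x=0$. If $\cC\ne\emptyset$ and there is no tie, put $H=V$. In the second case, the set $P$ in \eqref{eq:V} is the set of private indices for all $w$ near $w(Y)$. So $H$ is smooth near $w(Y)$ in both cases. Its partial derivatives at $w(Y)$ in the zero, shared and private coordinates of class $k$ are, respectively,
\[
\frac1{1+x}-1,\qquad\frac1{1+x}-c_k'(b_k),\qquad g_k'(a_k).
\]
The first is strictly smaller than each of the other two.

Given $w'\in\cW$ near $w(Y)$, perform two operations in each class. First, move all mass from the formerly zero coordinates to one formerly positive coordinate. By the comparison of derivatives, this does not decrease $H$. Second, average the private coordinates. This does not decrease $H$ either, since $g_k$ is concave near $a_k$ when $r_k\ge2$.

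If $\cC=\emptyset$, the result is $w(Y)$ itself, and Lemma~\ref{lem:bounds}(ii) shows that $Y$ is a local maximizer. If $\cC\neq\emptyset$, the result is parametrized by its shared coordinates $b'$, and on such points $V$ equals $\psi(b')$ plus a constant. So $w(Y)$ is a local maximizer of $V$ exactly when $b$ is a local maximizer of $\psi$. This proves (i).

In (ii), necessity is Proposition~\ref{prop:bal}(i). For sufficiency, Proposition~\ref{prop:bal}(ii) excludes ties. Either $\cC'=\emptyset$, or \eqref{eq:bal} gives $\nabla\psi(b)=0$ and $\nabla^2\psi(b)\prec0$. In both cases (i) applies.\qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

A global maximizer exists by compactness and has normal form. If $m\le d$, the form is orthogonal, since otherwise $w(Y)$ would have more than $d$ positive entries. Its value is $\sum_k\varphi_k(r_k)$, and every choice of $r_k\in[m_k]$ is feasible. This proves (i). From now on the problem is balanced.

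\paragraph{A concave envelope.} The function $g(w)-wg'(w)=\Lambda(w)-\Lambda(Kw)/K$ vanishes at $0$, has derivative $-wg''(w)$, and tends to infinity. So it has a unique positive zero $w_*>\sqrt p$, and it is negative on $(0,w_*)$.

We have $w_*<2$. Indeed, $(\Lambda(y)/y)'$ has the sign of $\sigma(y)-\Lambda(y)$, which is negative at $y=4$ and decreasing for $y>1$. Hence $\Lambda(2K)/K\le\Lambda(4)/2<0.41<\Lambda(2)$.

Let $\hat g(w)=wg(w_*)/w_*$ for $w\le w_*$, and $\hat g(w)=g(w)$ for $w\ge w_*$. Then $\hat g$ is concave and $\hat g\ge g$. With $w=t/\rho$, we have
\[
\varphi'(\rho)=g(w)-wg'(w),\qquad\varphi''(\rho)=w^2g''(w)/\rho.
\]
So $\varphi$ is strictly increasing and strictly concave on $(0,t/w_*]$, and strictly decreasing afterwards. The function $\hat\varphi(\rho):=\rho\hat g(t/\rho)=\varphi(\min\{\rho,t/w_*\})$ is concave and nondecreasing.

\paragraph{Splitting the value among the classes.} At a normal form, put $\theta_k=b_k/x$ for $k\in\cC$ and $\theta_k=0$ otherwise. Put $\rho_k=r_k+\theta_k$, so that $\sum_k\rho_k\le d$. Define $e(\theta,x)=c(\theta x)-\theta c(x)$. Then $\Phi=\sum_kv_k$, where
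\begin{equation}\label{eq:v}
v_k:=r_kg(a_k)+\theta_kg(x)-e(\theta_k,x)\le\hat\varphi(\rho_k)-e(\theta_k,x)
\end{equation}
by Jensen's inequality for $\hat g$. The terms involving $x$ vanish when $\theta_k=0$. For $0<\theta<1$,
\begin{equation}\label{eq:e}
\theta(1-\theta)\Lambda(Kx)\le Ke(\theta,x)\le(1-\theta)\log(1+Kx).
\end{equation}
The upper bound follows from $c(\theta x)\le c(x)$. The lower bound follows by comparing
\[
Ke(\theta,x)=\int_0^{Kx}\frac{\theta(1-\theta)y\,dy}{(1+\theta y)(1+y)}\qquad\text{with}\qquad\Lambda(Kx)=\int_0^{Kx}\frac{y\,dy}{(1+y)^2}.
\]

\paragraph{Proof of (ii).} Suppose first that $q\le t/w_*$. This holds if $\epsilon^2\le1/2$, since $t/q=\epsilon^{-2}$. The tangent line $\ell$ to $\hat\varphi$ at $q$ is nondecreasing, and $\hat\varphi\le\ell$, strictly on $(0,q)$. By \eqref{eq:v},
\[
\Phi\le\sum_k\ell(\rho_k)\le K\varphi(q).
\]
Equality requires $\cC=\emptyset$ and $r_k\ge q$ for all $k$, hence $r_k=q$. Such points exist and attain the bound.

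Suppose next that $q>t/w_*$. Then every maximizer of $\varphi$ over the positive integers lies in $[q]$. By Lemma~\ref{lem:g}(i), a maximizer of $\sum_ig(w_i)$ on a simplex has equal positive entries. Lemma~\ref{lem:bounds}(ii) therefore gives $\Phi\le K\max_{r\in[q]}\varphi(r)$, with equality exactly at the stated points.

\paragraph{Proof of (iii) under \eqref{eq:O}.} Here $w_->q/((q+1)\epsilon^2)\ge2>w_*$. Let $\ell$ be the affine function that agrees with $\varphi$ at $q$ and $q+1$. It is strictly increasing. We have $\hat\varphi=\varphi$ on $[q,q+1]$ and $\hat\varphi<\ell$ outside that interval. Since $\sigma(w)-p<-w^2g''(w)<\sigma(w)$, the error formula for linear interpolation gives, for $0<\theta<1$,
\begin{equation}\label{eq:interp}
\frac{\sigma(w_-)-p}{2(q+1)}<\frac{\varphi(q+\theta)-\ell(q+\theta)}{\theta(1-\theta)}<\frac{\sigma(w_+)}{2q}.
\end{equation}
If $\sigma(w_-)\le p$, the left inequality holds simply by strict concavity.

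We claim that $v_k\le\ell(\rho_k)$, with equality only if $\rho_k\in\{q,q+1\}$. By \eqref{eq:v}, only the case $r_k=q$ and $\theta:=\theta_k\in(0,1)$ needs proof.

If $x\ge w_-$, then \eqref{eq:v}, \eqref{eq:e} and \eqref{eq:interp} give
\[
v_k-\ell(q+\theta)<\theta(1-\theta)\Big(\frac{\sigma(w_+)}{2q}-\frac{\Lambda(Kw_-)}K\Big)\le0.
\]

If $x<w_-$, put $J(s)=qg((t-sx)/q)+sg(x)$ for $s\in[0,1]$. Then $J(0)=\varphi(q)$, and $J(1)\le\varphi(q+1)$ by Jensen's inequality. Since $(t-sx)/q>w_-$, we have
\[
-J''(s)<\frac{x^2}{q(1+w_-)^2}=\Big(\frac x{w_-}\Big)^2\frac{\sigma(w_-)}q.
\]
Also $\Lambda(y)/y^2=\int_0^1s(1+sy)^{-2}ds$ is decreasing, so $\Lambda(Kx)\ge(x/w_-)^2\Lambda(Kw_-)$. As $v_k=J(\theta)-e(\theta,x)$, we obtain
\[
v_k-\ell(q+\theta)<\theta(1-\theta)\Big(\frac x{w_-}\Big)^2\Big(\frac{\sigma(w_-)}{2q}-\frac{\Lambda(Kw_-)}K\Big)\le0.
\]

This proves the claim. Summing gives $\Phi\le K\ell(d/K)$, with equality exactly when all $\rho_k\in\{q,q+1\}$ and $\sum_k\rho_k=d$. These are the stated points. They exist because $d<m$ implies $q+1\le m/K$.

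\paragraph{Proof of (iii) under \eqref{eq:N}.} The properties of $\ell$ and \eqref{eq:interp} did not use \eqref{eq:O}. Every orthogonal normal form has $\Phi\le\sum_k\ell(r_k)\le K\ell(d/K)$. We construct a better point.

Put $\theta=j/(j+1)$ and $x=t/(q+\theta)$. Give each class $q$ private directions, which leaves $j$ dimensions. In $K-j-1$ classes, let the private columns have squared norm $t/q$. In the other $j+1$ classes, let them have squared norm $x$. To each of these $j+1$ classes add a different vertex of a centered regular simplex in the remaining dimensions, with squared norm $\theta x$. The vertices form a tight frame with bound $(j+1)\theta x/j=x$. The point is feasible and aligned, and by \eqref{eq:e} and \eqref{eq:interp},
\begin{align*}
\Phi-K\ell(d/K)&=(j+1)\big(\varphi(q+\theta)-\ell(q+\theta)-e(\theta,x)\big)\\
&>\frac{(j+1)(1-\theta)}K\Big(\theta\,\frac{K\sigma(w_-)-1}{2(q+1)}-\log(1+Kw_+)\Big).
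\end{align*}
The last expression is nonnegative by \eqref{eq:N}.\qed

\subsection{Proof of Theorem~\ref{thm:land}}\label{app:land}

\paragraph{Proof of (i).} Proposition~\ref{prop:nf} gives the normal form. If $\cC\ne\emptyset$, then $\rank Y=d$ and $m>d$. Suppose that $k\in\cC$ has $\rank Y_k=r_k+1\ge1/p_k$, so that $r_k\ge1$. Both $p_k+a_k$ and $p_k+b_k$ are less than $1+a_k$, so
\[
\chi_k=\frac1{r_k}\Big(\frac{p_k}{(p_k+a_k)^2}-\frac1{(1+a_k)^2}\Big)+\frac{p_k}{(p_k+b_k)^2}>\frac{p_k(r_k+1)-1}{r_k(1+a_k)^2}\ge0.
\]
By Proposition~\ref{prop:curv}(ii), a component contains at most one such class. Components have at least two vertices, so $\cC=\emptyset$ if the rank bound holds for all $k$.

\paragraph{Proof of (ii) and (iii).} Exclude the parameters for which $t_k=r\sqrt{p_k}$ for some $k$ and some $r\in[m]$. This removes finitely many $\epsilon$ in (ii) and a null set in (iii). A second-order critical point then satisfies condition (b) of Theorem~\ref{thm:local}. For $k\notin\cC$ this follows from Proposition~\ref{prop:nf} and $a_k=t_k/r_k$. For $k\in\cC'$ it follows from Proposition~\ref{prop:curv}(i) and Lemma~\ref{lem:g}(iii).

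If $\cC=\emptyset$, the point is a local maximizer, which settles the case $m\le d$. Let $\cC\neq\emptyset$. For balanced classes, apply Proposition~\ref{prop:bal} and Theorem~\ref{thm:local}(ii). For almost every $(t_k)$, Propositions~\ref{prop:curv} and~\ref{prop:gen} show that there is no tie, that $\nabla\psi(b)=0$, and that $\nabla^2\psi(b)\prec0$. Then Theorem~\ref{thm:local}(i) applies.

\paragraph{Proof of (iv).} Put $x=\epsilon^{-2}\ge1$ and $p=p_1=3/4$. Then $(t_1,t_2,t_3)=(3x,x/2,x/2)$. With $U=[e_1,e_2,e_3]$, take
\[
Y_1=[\sqrt x\,U,\ 0],\qquad Y_2=Y_3=\sqrt{x/2}\,e_4.
\]
Here $YY^T=xI$. So \eqref{eq:first} holds with $\nu_i=1/(1+x)$ on the nonzero columns and $\nu_i=1/(1+x)+x/(p+x)$ on the zero columns.

Let $D$ be tangent, and split $D_1=[D_+,D_0]$ in the same way as $Y_1$. Put $H=\sqrt x(U^TD_++D_+^TU)$, which equals $U^T(YD^T+DY^T)U$. By tangency, classes 2 and 3 contribute nothing to the last term of \eqref{eq:Q}. Hence
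\[
Q(D)\le-\frac{x\|D_0\|_F^2}{p+x}-\frac{\|H\|_F^2}{2(1+x)^2}+\frac{p\|H\|_F^2}{2(p+x)^2}+\frac{x\|U^TD_0\|_F^2}{p+x}\le\frac{g_1''(x)}2\|H\|_F^2\le0,
\]
since $x>\sqrt p$. So $Y$ is second-order critical.

For small $\delta>0$, rescale the three nonzero columns of $Y_1$ to squared norms $x+\delta/2$, $x+\delta/2$ and $x-\delta$. Replace $Y_2$ and $Y_3$ by $\sqrt{x/2}\,(\cos\vartheta\,e_4\pm\sin\vartheta\,e_3)$, where $x\sin^2\vartheta=\delta/2$. The new point is feasible, and the eigenvalues of $YY^T$ become $x\pm\delta/2$, each twice. The change in $\Phi$ is
\[
\frac{\delta^2}2\Big(\frac{9}{8(p+x)^2}-\frac1{(1+x)^2}\Big)+O(\delta^3)>0.
\]
So $Y$ is not a local maximizer.\qed

\subsection{Proofs of Proposition~\ref{prop:unit} and Corollary~\ref{cor:reg}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
By the Schur--Horn theorem, every real symmetric matrix is orthogonally similar to one with constant diagonal. So any feasible point of \eqref{eq:MCR} acquires unit columns after suitable changes $Z_k\mapsto Z_kO_k$. These changes preserve local and global maximality in \eqref{eq:MCR}, and the unit-norm problem has a smaller feasible set. This gives the first claim.

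For the converse, suppose that $Z^n\to Z$ are feasible for \eqref{eq:MCR} and $\Delta R(Z^n)>\Delta R(Z)$. Fix $k$ with $m_k\ge2$. The matrix $G=Z_k^TZ_k$ has unit diagonal and is not $I$. So it has a block $G_0$ with $\lambda_{\min}(G_0)<1<\lambda_{\max}(G_0)$, while every block satisfies $\lambda_{\min}\le1\le\lambda_{\max}$. Lemma~\ref{lem:rot}(ii) gives orthogonal $O_{k,n}\to I$ such that $Z_k^nO_{k,n}$ has unit columns. Classes with $m_k=1$ need no change. The modified points tend to $Z$ and have the values $\Delta R(Z^n)$. This contradicts local maximality in the unit-norm problem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Put $\mu_k=\lambda_k/\alpha$. Twice the objective is $\Phi_\mu(Y)=\Phi(Y)-\sum_k\mu_k\|Y_k\|_F^2$. Let $Y\ne0$ be second-order critical for $\Phi_\mu$, and delete its zero classes. What remains is second-order critical for \eqref{eq:P} with $t_k=\|Y_k\|_F^2$. The proof of Proposition~\ref{prop:nf} and the construction of \eqref{eq:family} use only $0<p_k<1$, so both still apply.

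If $\cC\neq\emptyset$, take $k\ne l$ in one component. In \eqref{eq:family} set $b_k'=b_k+s$ and $b_l'=b_l-s$, and keep all other norms fixed. The penalty is affine in $s$, so the second derivative of $\Phi_\mu$ is $-c_k''(b_k)-c_l''(b_l)>0$, a contradiction. Hence the classes are orthogonal. Rescaling a single column now gives $g_k'(a_k)=\mu_k$ and $a_k\ge\sqrt{p_k}$. Equality can occur only if
\[
\mu_k=g_k'(\sqrt{p_k})=\frac{1-\sqrt{p_k}}{1+\sqrt{p_k}}.
\]
In that case $g_k(w)-\mu_kw$ is strictly decreasing, so a point with $a_k=\sqrt{p_k}$ is not a local maximizer.

Conversely, Lemma~\ref{lem:bounds}(ii) gives
\begin{equation}\label{eq:pen}
\Phi_\mu(Y')\le\sum_i\big(g_{k(i)}(w_i(Y'))-\mu_{k(i)}w_i(Y')\big),
\end{equation}
with equality for orthogonal classes. Both $0$ and any root $a>\sqrt{p_k}$ of $g_k'=\mu_k$ are local maximizers of $g_k(w)-\mu_kw$ on $[0,\infty)$. So the stated points, including $Y=0$, are local maximizers. This proves the characterization, and it proves the strict saddle property when no $\lambda_k$ is exceptional.

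Finally, let $\mu_k=g_k'(\sqrt{p_k})$ for some $k$. Let $Y$ have a single nonzero column, in class $k$, with squared norm $\sqrt{p_k}$. The map $w(\cdot)$ is locally Lipschitz and $g_k''(\sqrt{p_k})=0$. So \eqref{eq:pen} gives $\Phi_\mu(Y')\le\Phi_\mu(Y)+O(\|Y'-Y\|_F^3)$ near $Y$. Thus $Y$ is second-order critical, and we have seen that it is not a local maximizer.
\end{proof}

\end{document}
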